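# The price of decoupling in a linear-quadratic planning problem with small noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the planning problem of Carlier and Lachapelle, a firm assigns workers to tasks and then controls the workers' skills. Without noise, and for an atomless law of skills, the optimal value does not change if the control must ignore the task. We study the resulting loss in the linear-quadratic case, on a fixed horizon, when skills undergo a Brownian noise of small variance $\varepsilon$ and the control depends only on time and on the current skill. Both laws are compactly supported in $\mathbb R^d$, and tasks have a bounded density.

If skills fill a set of dimension $k$, $1\le k<d$, over which an optimal plan is a bi-Lipschitz fibration, the loss has exact order $\varepsilon$, $\varepsilon\log\log(1/\varepsilon)$ or $\varepsilon^{2d/(3d-2k)}$, according as $k>d/2$, $k=d/2$ or $k<d/2$. The lower bounds require only a covering condition on the skills. For two bounded densities the order is always $\varepsilon$. The segment-and-square counterexample of Carlier and Lachapelle is critical, and for it we compute the exact constant in front of the iterated logarithm.

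**Keywords:** optimal transport, stochastic control, memoryless feedback, quantization, geometry of numbers.

## 1 Introduction

Optimal transport tells a firm how to match workers, whose skills $x$ have law $\mu_0$, with tasks, whose characteristics $y$ have law $\nu_0$ (see Villani [15]). Carlier and Lachapelle [2] added a second decision: once the pairs are formed, the firm may pay to train its workers. In their *coupled* case, training is tailored to each pair. In their *decoupled* case, it may depend on the skill but not on the task.

They showed, in a deterministic setting, that the two values agree when $\mu_0$ is atomless and the value function is continuous. The reason is that the assignment can be chosen so that the skill reveals the task. They also showed that the decoupled infimum may fail to be attained. In their counterexample, $\nu_0$ is uniform on a square and $\mu_0$ is uniform on one of its sides, so that the task has to be written in ever finer digits of the skill.

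One would like to know how much of this survives noise, which erases fine digits. Noise and Markov controls appear in [2] for the coupled problem only. Here we add a Brownian noise of variance $\varepsilon$ to the linear-quadratic model of [2], and we require that workers with the same *current* skill receive the same training. This absence of memory is essential: if the control could also use the initial skill, the argument of [2] would apply unchanged. Let $G(\varepsilon)$ be the difference between the decoupled and coupled values.

We assume throughout that the two laws are compactly supported in $\mathbb R^d$ and that $\nu_0$ has a bounded density. There is a transition when the skills have half the dimension of the tasks. Set

$$
R_s(\varepsilon)=\begin{cases}\varepsilon & \text{if } s>d/2,\\ \varepsilon\log\log(1/\varepsilon)&\text{if } s=d/2,\\ \varepsilon^{2d/(3d-2s)}&\text{if } s<d/2.\end{cases}
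$$

We prove that $G\ge cR_s$ whenever the support of $\mu_0$ can be covered by $O(r^{-s})$ balls of radius $r$. We prove the reverse inequality when an optimal plan is a bi-Lipschitz fibration over a base of integer dimension $1\le s<d$, and, with $s=d$, whenever $\mu_0$ has a bounded density. If one only knows that $\mu_0$ gives mass $O(r^s)$ to balls of radius $r$, for some $s>0$, then $G\le C(\varepsilon\log(1/\varepsilon))^{2/3}$. The exponent $2/3$ is the best possible in this class.

The counterexample of [2] lies exactly at the transition. For it, with horizon $T$, we obtain

$$
\lim_{\varepsilon\to0}\frac{G(\varepsilon)}{\varepsilon\log\log(1/\varepsilon)}=\frac{5\sqrt5}{9\sqrt3}\,\frac{\sqrt{T(T-\tanh T)}}{\tanh T}.
$$

Our asymptotically optimal strategies divide the workers into finitely many classes, whose trajectories stay apart on about $\log(1/\varepsilon)$ time scales. This produces the iterated logarithm. The factor $\sqrt5$ is Hurwitz's constant, which limits the number of classes. The factor $\sqrt3$ comes from grouping the tasks into hexagons.

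Controls without memory belong to the theory of nonclassical information patterns, which begins with Witsenhausen's two-stage example [16]. For that example, the use of quantization to protect information from noise is developed by Mitter and Sahai [11]. Grover, Park and Sahai [8] prove that lattice strategies are optimal up to a constant factor, and Wu and Verdú [17] give a transport formulation. For deterministic dynamics with a hidden parameter, Bettiol et al. [1] derive first-order conditions for a shared feedback. In optimal transport, the closest results concern entropic regularization: Carlier, Pegon and Tamanini [3] obtain the rate $\frac d2\varepsilon\log(1/\varepsilon)$ for compactly supported bounded densities and nondegenerate costs. There the drift has no hidden variable to keep track of. We know of no earlier estimate of $G(\varepsilon)$.

Section 2 sets up the two problems and gives the basic estimates. Lower bounds are proved in section 3 and upper bounds in section 4. Section 5 computes the constant for the segment and the square.

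## 2 The coupled and decoupled cases

### 2.1 The optimization problems

Fix $T>0$ and compactly supported probability measures $\mu_0,\nu_0$ on $\mathbb R^d$, where **$\nu_0$ has a bounded density**. Let $\Pi(\mu_0,\nu_0)$ be the set of transport plans and $W_2^2$ the least value of $\int|x-y|^2d\gamma$ on it.

A *strategy* consists of a filtered probability space with a $d$-dimensional Brownian motion $W$, an $\mathcal F_0$-measurable pair $(X_0,Y)$ with law in $\Pi(\mu_0,\nu_0)$, and a progressively measurable $u$ with $\mathbb E\int_0^T|u_t|^2dt<\infty$. Its state equation and its cost are

$$
dX_t=u_t\,dt+\sqrt\varepsilon\,dW_t,\qquad \mathbb E\int_0^T\Big(\frac12|X_t-Y|^2+\frac12|u_t|^2\Big)dt .
$$

The coupled problem $(\mathcal P_\varepsilon)$ is to minimize the cost over all strategies. The decoupled problem $(\mathcal Q_\varepsilon)$ is to minimize it over those for which $u_t=u(t,X_t)$ with $u$ Borel. We set

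$$G(\varepsilon)=\inf(\mathcal Q_\varepsilon)-\min(\mathcal P_\varepsilon).$$

We will use the notation

$$
p(t)=\tanh(T-t),\quad p_0=\tanh T,\quad a(t)=\frac{\cosh(T-t)}{\cosh T},\quad w_0=1-a,\quad L=\log\frac1\varepsilon,\quad \lambda=\log L .
$$

The parameter $\varepsilon$ is always small. The letters $c,C$ denote positive constants independent of $\varepsilon$ and of the strategy. Note that $\dot a=-pa$, $\int_0^Tp^2=T-p_0$, $ct\le w_0(t)\le p_0t$, and $w_0(t)\sim p_0t$ as $t\to0$.

By Itô's formula for $\frac12p(t)|X_t-Y|^2$, the cost of a strategy equals $\frac{p_0}2W_2^2+\frac{d\varepsilon}2\log\cosh T+\mathcal E$, where

$$
\mathcal E=\frac{p_0}{2}\big(\mathbb E|X_0-Y|^2-W_2^2\big)+\frac12\,\mathbb E\int_0^T|u_t-p(t)(Y-X_t)|^2dt. \tag{2.1}
$$

Both terms are nonnegative, and a coupled strategy can make both vanish. Hence $G(\varepsilon)$ is the infimum of $\mathcal E$ over decoupled strategies.

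### 2.2 Basic estimates

Fix a decoupled strategy and write $\mathbb E(Y\mid X_t)=m_t(X_t)$, with $m_t$ Borel.

**Lemma 2.1.** *For $0\le t<T$,*

$$
\mathcal E\ge\frac{p_0}{2}\big(\mathbb E|X_0-Y|^2-W_2^2\big)+\frac12\Big(\int_t^Tp^2\Big)\,\mathbb E|Y-m_t(X_t)|^2 .
$$

*In particular, $\mathbb E|Y-m_t(X_t)|^2\le C\mathcal E$ for $t\le T/2$.*

*Proof.* Weak solutions of the state equation with a given initial law and with $\int|u(r,X_r)|^2dr<\infty$ almost surely are unique in law [9, Proposition 5.3.10]. Let $f\ge1$ be bounded and Borel, and let $D=f(Y)/\mathbb E(f(Y)\mid X_t)$. Under the probability $D\cdot\mathbb P$, the law of $X_t$ is unchanged and $W$ is still Brownian after time $t$. So the law of $X|_{[t,T]}$ is unchanged, that is, $\mathbb E(D\mid X|_{[t,T]})=1$.

It follows that $\mathbb E(Y\mid X|_{[t,T]})=m_t(X_t)$. For $r\ge t$, the vector $u(r,X_r)+p(r)X_r$ is a function of $X|_{[t,T]}$. Its mean square distance to $p(r)Y$ is therefore at least $p(r)^2\,\mathbb E|Y-m_t(X_t)|^2$, and we conclude by (2.1). □

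Next write

$$
X_t=\xi_t+Z_t,\qquad \xi_t=a(t)X_0+w_0(t)Y .
$$

With $e_t=u_t-p(t)(Y-X_t)$ and $\alpha_t=e_t-p(t)Z_t$, we have $dZ_t=\alpha_tdt+\sqrt\varepsilon\,dW_t$ and $Z_0=0$. Put

$$H(t_0,t)=\frac1{2\varepsilon}\,\mathbb E\int_{t_0}^t|\alpha_r|^2dr.$$

Since $\mathbb E\int_0^T|e|^2\le2\mathcal E$, solving the linear equation for $Z$ gives

$$
\mathbb E|Z_t|^2\le C(\mathcal E+\varepsilon)t,\qquad H(0,t)\le C(\mathcal E/\varepsilon+t^2). \tag{2.2}
$$

Given $t_0$, the *free continuation* of $X$ is defined for $t>t_0$ by

$$
\widetilde X_t=\xi_t+Z_{t_0}+\sqrt{\varepsilon(t-t_0)}\,\mathcal N,
$$

where $\mathcal N$ is an independent standard Gaussian vector. By Girsanov's theorem (see [7]), the relative entropy of the law of $(Y,X_t)$ with respect to that of $(Y,\widetilde X_t)$ is at most $H(t_0,t)$. Relative entropy dominates $\int(\sqrt{dP}-\sqrt{dQ})^2$, so for every Borel set $A$,

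$$
\Big|\mathbb P\big((Y,X_t)\in A\big)^{1/2}-\mathbb P\big((Y,\widetilde X_t)\in A\big)^{1/2}\Big|\le H(t_0,t)^{1/2}. \tag{2.3}
$$

In particular, the two probabilities differ by at most $2H(t_0,t)^{1/2}$.

**Lemma 2.2.** *Suppose that $\mathcal E\le C\varepsilon\lambda$. Then there is $t_0$ such that $[t_0,\lambda^5t_0]\subset[\varepsilon^{3/4},\varepsilon^{1/2}]$, $H(t_0,\lambda^5t_0)\le\lambda^2/L$, and*

$$
\mathbb P\big(|Y-m_t(\widetilde X_t)|>\varepsilon^{1/3}\big)\le 2\lambda^2/L\qquad\text{for } t_0<t\le\lambda^5t_0. \tag{2.4}
$$

*Proof.* The interval $[\varepsilon^{3/4},\varepsilon^{1/2}]$ contains at least $cL/\log\lambda$ disjoint intervals of the form $[t_0,\lambda^5t_0]$, and $H(0,T)\le C\lambda$. On one of them, $H\le C\lambda\log\lambda/L\le\lambda^2/L$. By Lemma 2.1, $\mathbb P(|Y-m_t(X_t)|>\varepsilon^{1/3})\le C\lambda\varepsilon^{1/3}$. Now (2.4) follows from (2.3). □

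## 3 Lower bounds

To carry the information about their tasks, the workers must occupy enough volume.

**Lemma 3.1.** *Let $0\le t_0<t\le T/2$ with $H(t_0,t)\le1/64$, and let $A$ be a Borel set with $\mathbb P(X_t\in A)\ge3/4$. Then*

$$|A|\,\mathcal E^{d/2}\ge c\,\big(\varepsilon(t-t_0)\big)^{d/2}.$$

*Proof.* Consider the set $\{(y,x):x\in A,\ |y-m_t(x)|\le C\sqrt{\mathcal E}\}$. For $C$ large it contains $(Y,X_t)$ with probability at least $1/2$, by Lemma 2.1. By (2.3), it contains $(Y,\widetilde X_t)$ with probability at least $1/4$. Its volume is at most $C|A|\mathcal E^{d/2}$, and $(Y,\widetilde X_t)$ has a density bounded by $C(\varepsilon(t-t_0))^{-d/2}$. □

**Theorem 3.2.** *Let $0\le s\le d$. Under the assumptions of paragraph 2.1, suppose that for every $r\in(0,1]$ the support of $\mu_0$ can be covered by $Cr^{-s}$ balls of radius $r$. Then $G(\varepsilon)\ge cR_s(\varepsilon)$.*

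*Proof.* We bound $\mathcal E$ from below for an arbitrary decoupled strategy. For bounded $r$, the $r$-neighbourhood of $\operatorname{supp}\mu_0$ has volume at most $Cr^{d-s}$.

**The bound $\mathcal E\ge c\varepsilon$.** If $\mathcal E/\varepsilon$ is small enough, (2.2) gives $H(0,t)\le1/64$ for a small fixed $t>0$. Lemma 3.1, with $t_0=0$ and $A$ a large fixed ball, then gives $\mathcal E\ge c\varepsilon$. So this bound always holds, which settles the case $s>d/2$.

**The case $s<d/2$.** We may assume $\mathcal E\le T/2$. Since $H(0,T)\le C\mathcal E/\varepsilon$, we can divide $[0,\mathcal E]$ into $O(\mathcal E/\varepsilon)$ equal intervals so that one of them, $[t_0,t]$, satisfies $H(t_0,t)\le1/64$. Its length is at least $c\varepsilon$. By (2.2), $\mathbb E|X_t-X_0|^2\le C\mathcal E^2$. Lemma 3.1 thus applies to the $C\mathcal E$-neighbourhood of $\operatorname{supp}\mu_0$. It gives $\mathcal E^{d-s}\mathcal E^{d/2}\ge c\,\varepsilon^d$, as required.

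**The case $s=d/2$.** We may assume $\mathcal E\le\varepsilon\lambda$. Take $t_0$ from Lemma 2.2 and set $t_1=2t_0$, $t_2=\lambda t_0$. We show that the volume occupied at time $t_2$ is at most a constant times the volume available at time $t_0$.

Let $U=\xi_{t_1}+Z_{t_0}$, so that $\widetilde X_{t_1}=U+\sqrt{\varepsilon t_0}\,\mathcal N$. Tile $\mathbb R^d$ by cubes $Q$ of diameter $\sqrt{\varepsilon t_2}$. On the cube containing $U$, the conditional density of $\widetilde X_{t_1}$ given $\mathcal F_{t_0}$ is at least

$$(2\pi\varepsilon t_0)^{-d/2}e^{-\lambda/2}\ge L^{-1/2}/|Q|.$$

Hence (2.4) gives

$$
\sum_Q\frac1{|Q|}\int_Q\mathbb P\big(U\in Q,\ |Y-m_{t_1}(z)|>\varepsilon^{1/3}\big)\,dz\le2\lambda^2L^{-1/2}.
$$

We can therefore choose points $z_Q\in Q$ and $y_Q=m_{t_1}(z_Q)$ such that, with probability $1-o(1)$, the cube $Q$ containing $U$ satisfies $|Y-y_Q|\le\varepsilon^{1/3}$.

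We have $\xi_{t_2}=(1-\vartheta)\xi_{t_1}+\vartheta Y$, with $\vartheta=1-a(t_2)/a(t_1)\le Ct_2$. On the event just described,

$$
|X_{t_2}-(1-\vartheta)z_Q-\vartheta y_Q|\le|Z_{t_2}|+|Z_{t_0}|+\sqrt{\varepsilon t_2}+Ct_2\varepsilon^{1/3}.
$$

The last term is $o(\sqrt{\varepsilon t_2})$, since $t_2\le\varepsilon^{1/2}$. By (2.2), $\mathbb E|Z_{t_0}|^2\le C\varepsilon t_2$. Since $H(t_0,t_2)\le1$, we also have $\mathbb E|Z_{t_2}-Z_{t_0}|^2\le C\varepsilon t_2$. Finally $\varepsilon t_2\le t_0^2$, so $\mathbb E|U-X_0|^2\le Ct_0^2$.

Let $A$ be the union of the balls with centres $(1-\vartheta)z_Q+\vartheta y_Q$ and radius $C\sqrt{\varepsilon t_2}$, over the cubes $Q$ within distance $Ct_0$ of $\operatorname{supp}\mu_0$. For $C$ large, $\mathbb P(X_{t_2}\in A)\ge3/4$. Each ball has volume at most $C|Q|$, so $|A|\le Ct_0^{d/2}$. Lemma 3.1 on $[t_0,t_2]$ gives $t_0\mathcal E\ge c\,\varepsilon t_2$, that is, $\mathcal E\ge c\,\varepsilon\lambda$. □

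## 4 Upper bounds

### 4.1 Confinement strategies

All our strategies divide the workers into classes and confine the classes to disjoint regions of space-time. They are built from the following data:

- finitely many disjoint Borel sets $A_i$ with $\mu_0(\bigcup A_i)=1$, points $y_i\in\mathbb R^d$, and a plan $\gamma\in\Pi(\mu_0,\nu_0)$;
- for each $x\in\bigcup A_i$, an $H^1$ path $z_x$ with $z_x(0)=x$, and a positive, nondecreasing, left-continuous function $r_x$ on $[0,T]$, both measurable in $x$.

We require that

$$
|z_x(t)-z_{x'}(t)|\ge2r_x(t)\qquad\text{for } x\in A_i,\ x'\in A_j,\ i\ne j,\ t\in[0,T]. \tag{4.1}
$$

**Proposition 4.1.** *For every $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta,d,T$, such that*

$$
G(\varepsilon)\le I_0+\Big(\sqrt{I_1}+\sqrt{I_2+C_\eta I_3}\Big)^2,
$$

*where*

$$
I_0=\frac{p_0}2\Big(\int|x-y|^2d\gamma-W_2^2\Big),\qquad I_1=\frac{T-p_0}2\sum_i\int_{A_i\times\mathbb R^d}|y-y_i|^2d\gamma,
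$$

$$
I_2=\frac12\sum_i\int_{A_i}\int_0^T|\dot z_x-p\,(y_i-z_x)|^2\,dt\,d\mu_0(x),
$$

$$
I_3=\varepsilon^2\int\!\!\int_0^T\exp\Big(-\frac{(1-\eta)\,a(t)^2r_x(t)^2}{2\varepsilon t}\Big)\frac{dt}{r_x(t)^2}\,d\mu_0(x).
$$

*Proof.* We may assume that $I_2$ and $I_3$ are finite. The sets

$$\Omega_i=\bigcup_{x\in A_i}\{(t,z):|z-z_x(t)|<r_x(t)\}$$

are open in $[0,T]\times\mathbb R^d$, and disjoint by (4.1). Let $\chi_i(t,z)$ be the probability that the solution of

$$dX_r=p(r)(y_i-X_r)dr+\sqrt\varepsilon\,dW_r,\qquad X_t=z,\tag{4.2}$$

stays in $\Omega_i$ during $[t,T]$.

We first bound $\chi_i(0,x)$ for $x\in A_i$. The solution starting from $x$ is $ax+w_0y_i+O$, where $O_t=\sqrt\varepsilon\,a(t)\widehat W_{\sigma(t)}$, $\sigma(t)=\int_0^ta^{-2}$, and $\widehat W$ is a Brownian motion. By the Cameron–Martin formula and Jensen's inequality, translating a symmetric set by a vector of Cameron–Martin norm $\rho$ multiplies its Gaussian measure by at least $e^{-\rho^2/2}$. Hence

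$$
-\log\chi_i(0,x)\le\frac1{2\varepsilon}\int_0^T|\dot z_x-p(y_i-z_x)|^2dt-\log\mathbb P\big(|O_t|<r_x(t)\text{ for all }t\big).
$$

Let $\Psi(\rho)=-\log\mathbb P(\max_{[0,1]}|\widehat W|^2<\rho)$. The usual small ball and tail estimates (see [10]) give

$$\Psi(\rho)\le C_\eta\,\rho^{-1}e^{-(1-\eta/2)\rho/2}\qquad\text{for all }\rho>0.$$

Let $t_j=T(1+\eta')^{-j}$. Since $\sigma(t)\le t/a(t)^2$, we can fix $\eta'>0$ so small that $(1-\eta/2)\sigma(t_{j-1})\le t/a(t)^2$ for all $j\geq 1$ and $t\in[t_{j+1},t_j]$. The Gaussian correlation inequality [13] states that a centred Gaussian measure satisfies $P(K\cap K')\ge P(K)P(K')$ for symmetric convex sets $K,K'$. It extends to path space and to countable intersections by approximation. Therefore

$$
-\log\mathbb P\big(|O_t|<r_x(t)\text{ for all }t\big)\le\sum_{j\ge1}\Psi\Big(\frac{r_x(t_j)^2}{\varepsilon\sigma(t_{j-1})}\Big)\le C_\eta\int_0^T\Psi\Big(\frac{(1-\eta/2)a(t)^2r_x(t)^2}{\varepsilon t}\Big)\frac{dt}t .
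$$

Altogether,

$$
-\varepsilon\sum_i\int_{A_i}\log\chi_i(0,x)\,d\mu_0(x)\le I_2+C_\eta I_3. \tag{4.3}
$$

Now draw $(X_0,Y)$ from $\gamma$. Given this pair, with $X_0\in A_i$, let $X$ have the law of (4.2) conditioned to stay in $\Omega_i$. The function $\chi_i$ is a smooth solution of the backward equation in the interior of $\Omega_i$. By Doob's transform, $X$ solves the state equation with

$$u(t,z)=p(t)(y_i-z)+\varepsilon\nabla\log\chi_i(t,z)\qquad\text{on }\{\chi_i>0\}\subset\Omega_i .$$

These sets are disjoint, so this defines a single Borel feedback, which we extend by zero.

Given $X_0$, the expectation of $\frac12\int_0^T|\varepsilon\nabla\log\chi_i(t,X_t)|^2dt$ is $\varepsilon$ times the relative entropy of the conditioned law [7], namely $-\varepsilon\log\chi_i(0,X_0)$. The result follows from (2.1), (4.3) and the triangle inequality in $L^2$. □

We will often use paths $z_x=(1-w)x+w\bar y$, where $\bar y$ is a point and $w=w_0+g$. For such a path,

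$$
\dot z_x-p\,(\bar y-z_x)=(\dot g+pg)(\bar y-x).\tag{4.4}
$$

Our usual choice, for small $\theta>0$ and fixed $\beta\in(\frac12,1)$, is

$$
g(t)=\theta\min(1,t/\theta)^\beta,\qquad\text{for which}\quad\int_0^T(\dot g+pg)^2dt\le C\theta. \tag{4.5}
$$

Then $w$ is increasing, $w\ge ct$ and $1-w\ge c$. In the rest of this section we take $\eta=1/2$.

### 4.2 The fibered case

Let $1\le k<d$ and $n=d-k$. We say that $(\mu_0,\nu_0)$ is *$k$-fibered* if there are bi-Lipschitz embeddings $f:[0,1]^k\to\mathbb R^d$ and $\Phi:[0,1]^k\times[0,1]^n\to\mathbb R^d$ such that the image of Lebesgue measure under

$$(b,v)\mapsto(f(b),\Phi(b,v))$$

is an optimal plan between $\mu_0$ and $\nu_0$ for the quadratic cost.

The uniform measures on $[0,1]^k\times\{0\}$ and $[0,1]^d$ form such a pair. Curved examples are given by the nearest-point projection of a thin tube onto a piece of smooth submanifold.

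The assignment will reverse the order of digits, as in the van der Corput and Hammersley point sets (see [12]). A permutation of the digits prevents close encounters across the boundaries of cubes.

**Lemma 4.2.** *Let $J\ge1$ be an integer, $h=9^{-kJ}$ and $\delta=9^{-dJ}=h^{d/k}$. Let $D_i$ be the grid cubes of side $\delta$ in $[0,1]^k$. There are points $v_i\in h\mathbb Z^n\cap[0,1)^n$ which take each possible value exactly once within each grid cube of side $h$, and which satisfy*

$$
\operatorname{dist}(D_i,D_j)+w|v_i-v_j|\ge c\min(w,hw^{n/d})\qquad(i\neq j,\ 0\le w\le1), \tag{4.6}
$$

*with $c$ depending only on $d$.*

*Proof.* Call two distinct points of a discrete torus neighbours if each coordinate of their difference is $0$ or $\pm1$. The theorem of Sauer and Spencer [14] states that two graphs on $N$ vertices, with maximal degrees satisfying $2\Delta_1\Delta_2<N$, can be placed on the same vertex set with no common edge. Since $2(3^k-1)(3^n-1)<9^{kn}$, there is a bijection

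$$\pi:(\mathbb Z/9^n\mathbb Z)^k\to(\mathbb Z/9^k\mathbb Z)^n$$

that never sends neighbours to neighbours.

For $0\le l\le J$, the level-$l$ ancestor of $D_i$ is the grid cube of side $h9^{-nl}$ containing it. Let $e_l(i)$ be the vector of integer coordinates of this ancestor, reduced modulo $9^n$. Representing the entries of $\pi$ in $\{0,\dots,9^k-1\}$, set

$$v_i=h\sum_{l=1}^J9^{k(l-1)}\pi(e_l(i)).$$

The first assertion follows from the uniqueness of digit expansions.

Let $i\ne j$, and say that two cubes touch if their closures meet. If the level-1 ancestors do not touch, then $\operatorname{dist}(D_i,D_j)\ge9^{-n}h$ and (4.6) holds. Otherwise let $l\ge1$ be the last level at which the ancestors touch. We claim that

$$|v_i-v_j|\ge h9^{k(l-1)}.$$

If the level-$l$ ancestors coincide, $v_i-v_j$ is a nonzero element of $h9^{kl}\mathbb Z^n$. If they differ, $e_l(i)$ and $e_l(j)$ are neighbours, so some coordinate of $\pi(e_l(i))-\pi(e_l(j))$ is not $0$ or $\pm1$ modulo $9^k$. In that coordinate, the terms of index at least $l$ contribute at least $2h9^{k(l-1)}$ in absolute value, and the others contribute less than $h9^{k(l-1)}$. This proves the claim.

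If $l=J$, we get $|v_i-v_j|\ge9^{-k}$. If $l<J$, then $\operatorname{dist}(D_i,D_j)\ge h9^{-n(l+1)}$, and the left side of (4.6) is at least

$$\operatorname{dist}(D_i,D_j)^{k/d}\,(w|v_i-v_j|)^{n/d}\ge chw^{n/d}.\qquad\square$$

**Theorem 4.3.** *If $(\mu_0,\nu_0)$ is $k$-fibered, $1\le k<d$, then $cR_k(\varepsilon)\le G(\varepsilon)\le CR_k(\varepsilon)$.*

*Proof.* The lower bound is Theorem 3.2. For the upper bound, choose $h$ as in Lemma 4.2 with $KR_k\le h^2\le9^{2k}KR_k$, where $K\ge1$ is a large constant. Define $w$ by (4.5), with $\theta=h^2$ and $\frac12<\beta<\min(1,\frac d{2n})$.

Let $b_i$ be the centre of $D_i$ and $\widehat D_i$ its ancestor of side $h$. Put

$$
A_i=f(\operatorname{int}D_i),\qquad B_i=\Phi\big(\widehat D_i\times(v_i+[0,h)^n)\big),\qquad y_i=\Phi(b_i,v_i).
$$

Up to null sets, the $A_i$ and the $B_i$ partition $\mu_0$ and $\nu_0$ into pieces of mass $\delta^k=h^d$. Let $\gamma=h^{-d}\sum_i\mu_0|_{A_i}\otimes\nu_0|_{B_i}$. For $x=f(b)\in A_i$, let

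$$z_x=(1-w)f(b)+w\,\Phi(b,v_i).$$

Then $I_1\le Ch^2$, and $I_2\le Ch^2$ by (4.4) and (4.5).

The optimal plan is supported by the subdifferential of a convex function $\varphi$ [15]. With $D(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y\ge0$, we have $I_0=p_0\int D\,d\gamma$. Since $D(f(b),\Phi(b,v))=0$ for all $(b,v)$,

$$
D(f(b),\Phi(b',v))+D(f(b'),\Phi(b,v))=(f(b)-f(b'))\cdot(\Phi(b,v)-\Phi(b',v))\le C|b-b'|^2.
$$

Hence $I_0\le Ch^2$.

By monotonicity of $\partial\varphi$, for $x=f(b)\in A_i$ and $x'=f(b')\in A_j$,

$$
|z_x-z_{x'}|^2\ge(1-w)^2|x-x'|^2+w^2|\Phi(b,v_i)-\Phi(b',v_j)|^2\ge c\big(|b-b'|+w|v_i-v_j|\big)^2 .
$$

By (4.6), condition (4.1) thus holds with

$$
r_x=c\,\big(\operatorname{dist}(b,\partial D_i)+\min(w,hw^{n/d})\big). \tag{4.7}
$$

Since $w\le hw^{n/d}$ exactly when $w\le\delta$, we obtain

$$
\int r_x^{-2}d\mu_0\le\frac C{\delta w}\quad\text{if }w\le\delta,\qquad r_x^2\ge ch^2w^{2n/d}\quad\text{if }w\ge\delta. \tag{4.8}
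$$

It remains to estimate $I_3$.

If $k<d/2$, then $\delta w\ge h^2w^{2n/d}$ for $w\le\delta$. Bounding the exponential by $1$ and using $2\beta n/d<1<2n/d$, we get

$$
I_3\le C\varepsilon^2h^{-2}\int_0^Tw^{-2n/d}dt\le C\varepsilon^2\theta^{-2n/d}\le CR_k .
$$

If $k\ge d/2$, then $\delta\ge\theta\ge\varepsilon$. The times at which $w\le\delta$ contribute at most

$$
C\varepsilon^2\delta^{-1}\big(1+\log(\delta/\theta)\big)\le C\varepsilon^2/\theta\le C\varepsilon. \tag{4.9}
$$

For $k>d/2$, the other times contribute at most $C\varepsilon^2h^{-2}\int_0^Tt^{-2n/d}dt\le C\varepsilon$. For $k=d/2$, they satisfy $t\ge c\theta$ and $r_x^2\ge ch^2t$, with $c$ independent of $K$. They then contribute at most $C\varepsilon^2h^{-2}Le^{-cK\lambda}$, which is $O(\varepsilon)$ for $K$ large. Proposition 4.1 completes the proof. □

### 4.3 Two cases without regularity of the optimal plan

**Theorem 4.4.** *Under the assumptions of paragraph 2.1:*

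1. *If $\mu_0$ has a bounded density, then $c\,\varepsilon\le G(\varepsilon)\le C\varepsilon$.*
2. *If, for some $s>0$, every ball of radius $r$ has $\mu_0$-mass at most $Cr^s$, then $G(\varepsilon)\le C(\varepsilon\log(1/\varepsilon))^{2/3}$.*

Theorem 3.2, applied to self-similar Cantor measures of small dimension, shows that no exponent larger than $2/3$ works for all the measures in the second statement.

*Proof.* The lower bound is Theorem 3.2 with $s=d$. For the upper bounds, take a cubic grid of mesh $h$ with axes $e_1,\dots,e_d$. Let $B_i$ be its cubes of positive $\nu_0$-mass, with centres $y_i$. Suppose that $\mu_0$ charges no hyperplane orthogonal to some $y_i-y_j$, $i\ne j$. This is automatic in the first case and will be arranged in the second.

Let $\varphi(x)=\max_i(x\cdot y_i-\psi_i)$ be an optimal potential for the transport of $\mu_0$ to $\sum_i\nu_0(B_i)\delta_{y_i}$. Inside a fixed open ball containing the $1$-neighbourhood of $\operatorname{supp}\mu_0$, let $A_i$ be the open convex set on which $i$ is the only maximizer. Then $\mu_0(A_i)=\nu_0(B_i)$, and we let

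$$\gamma=\sum_i\frac{\mu_0|_{A_i}\otimes\nu_0|_{B_i}}{\nu_0(B_i)}.$$

Clearly $I_1\le Ch^2$. We also have $I_0\le Ch^2$, by an averaged second-order estimate of the kind used in [3]. Indeed, the function $\psi(y)=\max_{x\in\operatorname{supp}\mu_0}(x\cdot y-\varphi(x))$ is convex and $C$-Lipschitz. Since $x\cdot y\le\varphi(x)+\psi(y)$ on $\operatorname{supp}\mu_0\times\mathbb R^d$, with equality for $x\in A_i$ and $y=y_i$,

$$
I_0\le p_0\sum_i\int_{A_i\times B_i}\big(\psi(y)-\psi(y_i)-x\cdot(y-y_i)\big)d\gamma .
$$

The integrand is nonnegative, so we may replace $\nu_0$ by $C\,dy$, after which the linear term integrates to zero. By convexity, we are left with at most

$$
Ch^d\sum_{j=1}^d\sum_i\big(\psi(y_i+dhe_j)+\psi(y_i-dhe_j)-2\psi(y_i)\big).
$$

These second differences are nonnegative and telescope to $O(h)$ along each of the $O(h^{1-d})$ relevant grid lines. This proves $I_0\le Ch^2$.

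For $x\in A_i$, put $\Delta(x)=\operatorname{dist}(x,\partial A_i)$. A hyperplane orthogonal to $y_i-y_j$ separates $A_i$ from $A_j$. Projecting on $y_i-y_j$, we get for $x'\in A_j$, $j\ne i$, and $w\in[0,1]$,

$$
|(1-w)(x-x')+w(y_i-y_j)|\ge(1-w)\Delta(x)+wh. \tag{4.10}
$$

**Bounded density.** Take $h=\sqrt\varepsilon$. For $x\in A_i$, let $l_j$ be the length of the chord of $A_i$ through $x$ parallel to $e_j$, and let $\rho_j$ be the distance from $x$ to its nearer end. Move $x$ towards the midpoint of this chord, to the point $x^j(t)$ whose distance to that end is

$$\rho_j(t)=\min\Big(\sqrt{\rho_j^2+\varepsilon t},\ l_j/2\Big).$$

Let $\bar x(t)=\frac1d\sum_jx^j(t)$. By convexity of $A_i$, $\Delta(\bar x(t))\ge\frac1d\min_j\rho_j(t)$. By (4.10), we may take

$$z_x=a\bar x+w_0y_i,\qquad r_x(t)=c\big(\min_j\rho_j(t)+th\big).$$

Here $\dot z_x-p(y_i-z_x)=a\dot{\bar x}$. Until $\rho_j(t)$ reaches $l_j/2$, both $\dot\rho_j(t)^2$ and $\varepsilon^2/\rho_j(t)^2$ are at most $\varepsilon^2/(\rho_j^2+\varepsilon t)$. For later times we use $\int_0^\infty(l_j/2+th)^{-2}dt=2/(hl_j)$. Thus

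$$
I_2+I_3\le C\sum_{j=1}^d\int_{\bigcup A_i}\Big(\varepsilon\log\frac{l_j}{\rho_j}+\frac{\varepsilon^2}{hl_j}\Big)dx .
$$

On each chord, $\log(l_j/\rho_j)$ has mean $1+\log2$, and $1/l_j$ has integral $1$. A line parallel to $e_j$ meets at most $C/h$ cells, because $y_i\cdot e_j$ increases strictly from one cell to the next. Hence $I_2+I_3\le C(\varepsilon+\varepsilon^2/h^2)\le C\varepsilon$.

**Positive dimension.** We may assume $s<1$. The integral $\iint|x-x'|^{-s/2}d\mu_0d\mu_0$ is finite, and hence so is the mean over unit vectors $e$ of $\iint|e\cdot(x-x')|^{-s/2}d\mu_0d\mu_0$. There are $O(h^{-d})$ grid vectors of bounded length. Averaging over rotations, we can orient the grid so that the last integral is at most $Ch^{-d}$ for the direction $e$ of every $y_i-y_j$.

A slab of width $2r$ orthogonal to such a direction then has mass at most $Ch^{-d/2}r^{s/4}$. In particular the hyperplane condition holds, and $\mu_0(\Delta\le r)\le Ch^{-3d}r^{s/4}$. Therefore, for $g>0$,

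$$
\int(\Delta+gh)^{-2}d\mu_0\le CF(g)^2,\qquad F(g):=\frac1{gh}\min\big(1,h^{-3d}(gh)^{s/4}\big)^{1/2},
$$

and $\int_0^1F\le Ch^{-1}\log(1/h)$.

Take $h=(\varepsilon L)^{1/3}$. Let $g(t)$ start from $0$, solve $\dot g=\varepsilon F(g)$ until it reaches $\varepsilon/h$, and remain constant afterwards. With $w=w_0+g$, take $z_x=(1-w)x+wy_i$ and $r_x=c(\Delta(x)+wh)$, as allowed by (4.10).

During the first phase, $\int\dot g^2dt=\varepsilon^2\int F(g)^2dt\le\varepsilon\int_0^1F$. The second phase contributes at most $C\varepsilon^2\int_0^\infty(\varepsilon+th)^{-2}dt=C\varepsilon/h$ to $I_3$. Finally $\int_0^T(pg)^2dt\le C\varepsilon^2/h^2$. We conclude that

$$G(\varepsilon)\le C\big(h^2+\varepsilon h^{-1}\log(1/h)\big)\le C(\varepsilon L)^{2/3}.\qquad\square$$

## 5 The segment and the square

We now turn to the counterexample of [2]. It is $1$-fibered in $\mathbb R^2$, and $W_2^2=1/3$.

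**Theorem 5.1.** *Let $\mu_0$ be uniform on $[0,1]\times\{0\}$ and $\nu_0$ be uniform on $[0,1]^2$. For fixed $T>0$, as $\varepsilon\to0$,*

$$
\inf(\mathcal Q_\varepsilon)=\frac{\tanh T}6+\Big(\frac{5\sqrt5}{9\sqrt3}\,\frac{\sqrt{T(T-\tanh T)}}{\tanh T}+o(1)\Big)\,\varepsilon\log\log\frac1\varepsilon,
$$

*whereas $\min(\mathcal P_\varepsilon)=\frac16\tanh T+\varepsilon\log\cosh T$.*

The second formula was obtained in paragraph 2.1. Set

$$
q(y)=\frac T2y_1^2+\frac{T-p_0}2y_2^2,\qquad\kappa=\frac5{36\sqrt3}\sqrt{T(T-p_0)},\qquad N_\varepsilon=\frac{p_0}{4\sqrt5\,\varepsilon\lambda}.
$$

We have to prove that $G(\varepsilon)\sim\kappa/N_\varepsilon$. Here $N_\varepsilon$ will be the number of classes that can survive the noise, and $\kappa/N$ the cost of representing the tasks by $N$ points.

### 5.1 Two facts from plane geometry

The first is the theorem of Fejes Tóth on sums of moments [6]. If $D$ is a convex polygon with at most six sides, $F$ is nondecreasing and $z_1,\dots,z_N\in\mathbb R^2$, then

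$$\int_D\min_iF(|y-z_i|)\,dy\ge N\int_{\mathsf H}F(|y|)\,dy,$$

where $\mathsf H$ is the regular hexagon of area $|D|/N$ centred at $0$. The mean of $|y|^2$ on $\mathsf H$ is $\frac5{18\sqrt3}|\mathsf H|$. After the linear change of variables that turns $q$ into $|\cdot|^2$, we get, for a large enough constant $C_1$,

$$
\int_{[0,1]^2}\min_i\min\big(q(y-z_i),\,C_1/N\big)\,dy\ge\kappa/N. \tag{5.1}
$$

The second fact is a packing bound. The density $1/\sqrt5$ is known: Dauenhauer [5] attributes it to von Wolff, and see also the account of N. Smith's work in [18]. We include a proof of the finite form that we need.

**Lemma 5.2.** *Let $\Gamma\subset[0,M]^2$ satisfy $|(z_1-z_1')(z_2-z_2')|\ge1$ for all distinct $z,z'\in\Gamma$. Then $\#\Gamma\le M^2/\sqrt5+2(M+1)$.*

*Proof.* Distinct points differ in both coordinates and are at $\ell^1$-distance at least $2$. So $\Gamma$ is finite, and a monotone chain in $\Gamma$ has at most $M+1$ points.

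Insert the points in order of increasing height, then delete them in the same order. At each stage, consider the piecewise affine graph through the points present. The steps at which the point concerned is the leftmost or the rightmost present form four monotone chains. These steps only extend or shorten the graph. Every other step raises the graph by a triangle whose middle vertex, in horizontal order, is its highest or its lowest. The domain of the graph first grows and then shrinks, so these triangles have disjoint interiors.

Up to reflections, such a triangle has consecutive sides $(b,v)$ and $(b',-v')$, with $b,b'>0$ and $v>v'>0$. The numbers $P=bv$, $P'=b'v'$ and $P''=(b+b')(v-v')$ are at least $1$, and

$$
4\,\mathrm{Area}^2=(bv'+b'v)^2=(P''-P)^2+P'^2+2P'(P+P'')\ge5 .
$$

Hence $\big(2\#\Gamma-4(M+1)\big)\sqrt5/2\le M^2$. □

### 5.2 The lower bound

Fix $\eta\in(0,1/4)$ and a large $M$. Consider decoupled strategies with $\mathcal E\le G(\varepsilon)+\varepsilon$, so that $\mathcal E\le C\varepsilon\lambda$ by Theorem 4.3. Write $X_0=(S,0)$ and $Y=(Y_1,Y_2)$. The first term of (2.1) is $\frac{p_0}2\mathbb E(S-Y_1)^2$.

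**Rescaling.** Take $t_0$ from Lemma 2.2, and put $\tau=\lambda^3t_0$ and $t_*=\lambda^5t_0$. By (2.1) and (2.2), the $\mathcal F_{t_0}$-measurable event

$$\mathcal G=\big\{|Z_{t_0}|\le\lambda\sqrt{\varepsilon t_0},\ |S-Y_1|\le\varepsilon^{1/3}\big\}$$

has probability $1-o(1)$.

The vector $(\varepsilon\lambda\tau)^{-1/2}(S,p_0\tau Y_2)$ lies in a rectangle $\mathcal R$ of area $p_0/(\varepsilon\lambda)=4\sqrt5N_\varepsilon$, both of whose sides tend to infinity. Round its coordinates down to multiples of $\lambda^{-2}$, and call the result $\Xi$. Define the linear maps

$$\ell_t(\zeta)=\sqrt{\varepsilon\lambda\tau}\,\Big(\zeta_1,\ \frac{w_0(t)}{p_0\tau}\zeta_2\Big).$$

Given $\mathcal F_{t_0}$, the vector $\widetilde X_t$ is Gaussian with covariance $\varepsilon(t-t_0)I$. On $\mathcal G$, uniformly for $M^{-2}\tau\le t\le t_*$, its mean is

$$
\xi_t+Z_{t_0}=\ell_t(\Xi)+o(\sqrt{\varepsilon t}). \tag{5.2}
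$$

Indeed, $Z_{t_0}$ and the rounding error are $O(\lambda^{-1/2}\sqrt{\varepsilon t})$, while $w_0(t)|Y_1-S|\le\varepsilon^{1/12}\sqrt{\varepsilon t}$.

**Removing the points that the noise confuses.** Give each grid point $\zeta\in\mathcal R$ the weight $\mathsf w(\zeta)=\mathbb P(\mathcal G,\ \Xi=\zeta)$. Let

$$\mathcal K=\{\Delta\in[-M,M]^2:\ |\Delta_1\Delta_2|<4(1-\eta)\}.$$

Say that $\zeta$ and $\zeta'$ *conflict* if $\Delta=\zeta-\zeta'$ belongs to $\mathcal K$ and $|\Delta_2|\ge2\lambda^{-2}$.

For such a pair, let $\sigma$ be the point of $[M^{-2},M^2]$ nearest to $|\Delta_1/\Delta_2|$. The number $\Delta_1^2/\sigma+\sigma\Delta_2^2$ either equals $2|\Delta_1\Delta_2|$ or is at most $2$. At time $t=\sigma\tau$ we therefore have

$$|\ell_t(\zeta)-\ell_t(\zeta')|^2\le8(1-\eta)\varepsilon\lambda t.$$

Let $D$ be the disc of radius $\sqrt{\varepsilon t}$ centred at the midpoint of $\ell_t(\zeta)$ and $\ell_t(\zeta')$. By (5.2), on each of the events $\mathcal G\cap\{\Xi=\zeta\}$ and $\mathcal G\cap\{\Xi=\zeta'\}$, the conditional density of $\widetilde X_t$ on $D$ is at least

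$$\frac c{\varepsilon t}\,e^{-(1-\eta+o(1))\lambda}\ge\frac{L^{-1+\eta/2}}{|D|}.$$

The values of $Y_2$ on these two events differ by at least $\lambda^{-2}\sqrt{\varepsilon/\tau}>2\varepsilon^{1/3}$. So, for each $z\in D$, we have $|Y-m_t(z)|>\varepsilon^{1/3}$ on the whole of one of them. It follows that

$$
\mathbb P\big(\Xi\in\{\zeta,\zeta'\},\ |Y-m_t(\widetilde X_t)|>\varepsilon^{1/3}\big)\ge L^{-1+\eta/2}\min(\mathsf w(\zeta),\mathsf w(\zeta')).
$$

The time $t$ depends only on $\Delta$. Sum first over the pairs with a given $\Delta$, using (2.4), and then over the $O(\lambda^4)$ values of $\Delta$. This gives

$$\sum_{\text{conflicts}}\min(\mathsf w(\zeta),\mathsf w(\zeta'))\le C\lambda^6L^{-\eta/2}=o(1).$$

Delete a member of least weight from every conflicting pair. The remaining set $\Gamma$ contains no conflict and has total weight $1-o(1)$.

**Counting the classes.** Let $\Gamma'$ be a maximal subset of $\Gamma$ in which no two distinct points have their difference in $\mathcal K$. Cover $\mathcal R$ by $(1+o(1))|\mathcal R|/M^2$ squares of side $M$ and apply Lemma 5.2, rescaled, in each. If $M$ is large enough in terms of $\eta$, we obtain

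$$\#\Gamma'\le N:=\lfloor(1+2\eta)N_\varepsilon\rfloor.$$

By maximality, each $\zeta\in\Gamma$ satisfies $\zeta-\zeta'\in\mathcal K$ for some $\zeta'\in\Gamma'$. As they do not conflict, $|\zeta_2-\zeta_2'|\le\lambda^{-2}$. Since $t_*=\lambda^2\tau$,

$$|\ell_{t_*}(\zeta)-\ell_{t_*}(\zeta')|\le(M+1)\sqrt{\varepsilon\lambda\tau}=o(\sqrt{\varepsilon t_*}).$$

Combining this with (5.2) and (2.3), we find an $\mathcal F_{t_0}$-measurable vector $U$, taking at most $N$ values, such that the laws of

$$(Y,X_{t_*})\qquad\text{and}\qquad\big(Y,\ U+\sqrt{\varepsilon(t_*-t_0)}\,\mathcal N\big)\tag{5.3}$$

are at total variation distance $o(1)$.

**Conclusion.** The first coordinate of $X_{t_*}$ estimates $Y_1$ with $L^2$ error at most $\|S-Y_1\|_2+\|Z_{t_*}\|_2$, and $\|Z_{t_*}\|_2^2=o(\varepsilon\lambda)$ by (2.2). The conditional expectation does at least as well. Since $t_*\to0$, Lemma 2.1 gives

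$$\mathcal E\ge\mathbb E\,q\big(Y-m_{t_*}(X_{t_*})\big)-o(\varepsilon\lambda).$$

Truncate $q$ at $C_1/N$. Replacing the first law in (5.3) by the second then changes the expectation by $o(1/N)$. Under the second law, given $\mathcal N$, the variable $Y$ is uniform and its estimator takes at most $N$ values. So (5.1) yields $\mathcal E\ge(\kappa-o(1))/N$. Letting $\eta\to0$, we get $\liminf N_\varepsilon G(\varepsilon)\ge\kappa$.

### 5.3 The upper bound

Fix a small $\eta>0$. We use a lattice whose short vectors are nearly those of the hexagonal lattice, and whose vectors close to the vertical axis behave like those of the golden lattice. Let $\|\cdot\|$ denote the distance to $\mathbb Z$.

**The lattice.** Fix a large integer $M$. For an integer $M'\in[M,2M]$, consider the continued fraction

$$\omega_*=[0;2,M',1,1,1,\dots].$$

From $[0;2,M']$ on, its convergents have denominators $(2M'+1)F_{j+1}+2F_j$, where the $F_j$ are the Fibonacci numbers. For fixed $j$, consecutive values of $M'$ give denominators with ratio at most $1+1/M$. The ranges obtained for consecutive $j\ge2$ overlap. So every large number is within a factor $1+1/M$ of one of these denominators.

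We can therefore choose such a convergent $\omega$, with denominator $n_2$, and an integer $n_1$ so that

$$
N:=n_1n_2\sim(1-5\eta)N_\varepsilon,\qquad\frac{n_1}{n_2}=\frac12\sqrt{\frac{3T}{T-p_0}}+O(1/M),\qquad\omega=\frac12+O(1/M).
$$

For the metric $\sqrt q$, the lattice generated by $(1/n_1,0)$ and $(\omega/n_1,1/n_2)$ is hexagonal up to a distortion $O(1/M)$. For $M$ large, its Voronoi cell $V$ satisfies

$$
\frac1{|V|}\int_Vq\le(1+\eta)\frac\kappa N. \tag{5.4}
$$

Since the expansion of $\omega_*$ ends with ones, $\liminf_{l\to\infty}l\|l\omega_*\|=1/\sqrt5$ (see [4]). Only finitely many $\omega_*$ occur. Moreover $|\omega-\omega_*|<n_2^{-2}$, so $l\|l\omega\|\ge l\|l\omega_*\|-l^2/n_2^2$. Finally $\|l\omega\|\ge1/n_2$ for $1\le l<n_2$. These facts give a constant $C_2$ such that

$$
l\|l\omega\|\ge c\quad(1\le l<n_2),\qquad l\|l\omega\|\ge\frac{1-\eta}{\sqrt5}\quad(C_2\le l\le n_2/C_2). \tag{5.5}
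$$

As $\omega$ is in lowest terms, the lattice points in $[0,1)^2$ can be listed as $y_i=(i/N,v_i)$, $0\le i<N$. For $i\ne j$, the integer $l=n_2|v_i-v_j|$ is less than $n_2$, and

$$
|i-j|\ge n_2\|l\omega\|\quad\text{if }l\ge1,\qquad|i-j|\ge n_2\quad\text{if }l=0. \tag{5.6}
$$

**The assignment.** Put $h=N^{-1/2}$. Let $B_i$ be the Voronoi cells of these $N$ points in the square, for the metric $\sqrt q$. They have diameter $O(h)$ and area between $c/N$ and $C/N$. Unless $y_i$ is within $Ch$ of the boundary, $B_i=y_i+V$.

Identify the segment with $[0,1]$ and divide it into consecutive open intervals $A_i$ of lengths $|B_i|$. Let $\gamma$ couple $A_i$ independently with $B_i$. For $x\in A_i$ we have $|x-i/N|\le Ch$, and we claim that

$$
|x-i/N|\le C/N\qquad\text{if }C_3h\le x\le1-C_3h, \tag{5.7}
$$

where $C_3$ is a large constant. Indeed,

$$
\sum_{j\le i}|B_j|-\frac iN=\sum_{j\le i}\big|B_j\cap\{z_1>i/N\}\big|-\sum_{j>i}\big|B_j\cap\{z_1<i/N\}\big| .
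$$

Only the cells with $|j-i|/N\le Ch$ contribute, and all but $O(1)$ of them are translates of $V$. For translates, the terms of indices $i-m$ and $i+m$ cancel, because $V=-V$. This proves (5.7).

The cells near the boundary have total mass $O(h)$. By (5.4) and (5.7),

$$
I_0+I_1=\frac1{|V|}\int_Vq+o(1/N)\le(1+\eta+o(1))\frac\kappa N. \tag{5.8}
$$

For $x\in A_i$, take $z_x(t)=(x,w(t)v_i)$, with $w$ given by (4.5) for $\theta=\varepsilon$ and $\beta=3/4$. Then

$$I_2\le C(\varepsilon+h^3+N^{-2})=O(\varepsilon).$$

**The radii.** Let $i\ne j$. By (5.5) and (5.6), either $|i-j|\,|v_i-v_j|\ge c$ or $|i-j|/N\ge ch$. Also $\operatorname{dist}(A_i,A_j)\ge c(|i-j|-1)/N$. So (4.6) holds for the intervals $A_i$, with $n/d=1/2$. As in (4.7), condition (4.1) holds with

$$r_x^0=c\big(\operatorname{dist}(x,\partial A_i)+\min(w,h\sqrt w)\big).$$

These radii satisfy (4.8) with $\delta=1/N$.

We improve them when $(C_3+1)h\le x\le1-(C_3+1)h$. For such $x\in A_i$, any $x'\in A_j$ with $j\ne i$, and $\lambda/N\le t\le1/\lambda$, we claim that

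$$
|z_x(t)-z_{x'}(t)|^2\ge(1-2\eta)\frac{2p_0t}{\sqrt5\,N}\ge8(1+3\eta)\varepsilon\lambda t. \tag{5.9}
$$

The second inequality follows from the choice of $N$. For the first, note that in this range of times

$$1/N=o(\sqrt{t/N}),\qquad\sqrt{t/N}=o(\min(h,t)).$$

So (5.9) is clear if $|x-x'|\ge h$. Otherwise (5.7) allows us to replace $x-x'$ by $(i-j)/N$, with a negligible error. Let $l=n_2|v_i-v_j|$. If $l<C_2$, then $|i-j|/N\ge ch$. If $l>n_2/C_2$, then $w|v_i-v_j|\ge ct$. In both cases (5.9) holds. In the remaining case, (5.5) and (5.6) give

$$
\frac{(i-j)^2}{N^2}+w^2|v_i-v_j|^2\ge\frac{2w}N\,l\|l\omega\|\ge(1-\eta-o(1))\frac{2p_0t}{\sqrt5\,N}.
$$

This proves the claim.

The distances $|z_x-z_{x'}|$ are nondecreasing in time. For these $x$ and for $t>\lambda/N$, we may thus replace $r^0_x(t)$ by

$$r_x(t)=\max\Big(r_x^0(t),\ \sqrt{2(1+3\eta)\varepsilon\lambda\min(t,1/\lambda)}\Big).$$

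In all other cases we keep $r_x=r_x^0$.

**The cost of confinement.** We apply Proposition 4.1 with the present $\eta$. By (4.9), the times at which $w\le1/N$ contribute $O(\varepsilon)$ to $I_3$. At the other times, $t\ge c/N$ and $\varepsilon^2/r_x^2\le C\varepsilon/(\lambda t)$. The intervals $[c/N,\lambda/N]$ and $[1/\lambda,T]$ therefore contribute $O(\varepsilon\lambda^{-1}\log\lambda)$.

On $(\lambda/N,1/\lambda]$ we have $(1-\eta)(1+3\eta)a(t)^2\ge1$. So the exponential in $I_3$ is at most $e^{-\lambda}=1/L$, except for a set of $x$ of measure $O(h)$. This interval contributes $O(\varepsilon\lambda^{-1}(1+hL))$. Hence $I_3=O(\varepsilon)$.

Thus $I_2+C_\eta I_3=o(1/N)$. Proposition 4.1 and (5.8) give

$$\limsup_{\varepsilon\to0}N_\varepsilon G(\varepsilon)\le\frac{1+\eta}{1-5\eta}\,\kappa .$$

Letting $\eta\to0$ completes the proof of Theorem 5.1. □
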